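# Buffer Overshoot under Probability Control of Large Scale Systems: Sharp Bounds from Dissipativity

Claude

*Autonomous unpublished manuscript*

*Abstract* – **We ask how large the buffers of a probability-controlled manufacturing network must be if they are never to overflow. We consider $N$ dissipative, stock-conserving agents without external flows, joined by the ternary stochastic actuators of Tsumura et al. Degrees, parameters, transients and initial levels are bounded by a large fixed constant. If the dissipativity condition holds with relative margin $\varepsilon\in[0,1/50]$, the worst peak level in this class has exact order $\varepsilon^{-1}\log(1+\varepsilon N^{1/3})$. This is $N^{1/3}$ without a margin and $\log N$ with a fixed one, whereas the storage function alone gives $\sqrt N$. With a fixed positive margin, the overshoot is bounded independently of $N$ on networks of subexponential growth. For actuators that are passive only in expectation, polynomial overshoot can occur despite the margin.**

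## I. Introduction

Dissipativity allows a large network to be certified one subsystem at a time. Tsumura, Nguyen, Wakayama and Hara [1] applied it to factories in which vehicles carry unit loads at random and feedback sets the probability of each trip. They proved that the total storage does not increase in expectation, also when known transportation delays are compensated.

Their reason for balancing the stocks is to prevent overflow and shortage. These are events in a single buffer, while the storage is a sum over all $N$ processes. From bounded initial levels, the sum only confines each level to $O(\sqrt N)$. Two questions arise: (i) how much imbalance can the network concentrate in one buffer? (ii) when can the buffers be sized without knowing $N$?

We answer both for the class in Definition 1 below, which has bounded degrees, parameters and transients and contains the plants of [1]. Let $\varepsilon$ be the relative margin in the stability condition of [1], and put

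$$\Lambda_\varepsilon(N)=\frac{\log(1+\varepsilon N^{1/3})}{\varepsilon},\qquad \Lambda_0(N)=N^{1/3}.$$

Table 1: Worst peak level from bounded initial levels

| Actuators | Networks and margin | Peak level | Propositions |
|---|---|---|---|
| Those of [1] | Whole class, $0\le\varepsilon\le1/50$ | $\Theta(\Lambda_\varepsilon(N))$ | 5, 11 |
| Those of [1] | Subexponential growth, fixed $\varepsilon>0$ | $O(1)$ | 6 |
| Those of [1] | A family of assembly trees of the processes of [1], $\varepsilon=1/50$ | $\Theta(\log N)$ | 5, 8 |
| Ternary, passive in expectation | Whole class, $0\le\varepsilon\le1/2$ | Median $N^{1/2-\Theta(\varepsilon)}$, up to constants | 7 |

Size-independent peak bounds are usually obtained from small-gain conditions [2], [3]. These make the network input-to-state stable, which a network that conserves its stock cannot be. Passivity has given $\ell_2$ string stability [4] and convergence under quantized measurements [5]. For single integrators, the ternary controllers of [6] obey an exact maximum principle; Proposition 8 shows that the model of [1] does not. To our knowledge, the sharp peak bound implied by dissipativity was not known.

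Several tools have earlier counterparts. Exponential potentials are common in load balancing [7], and tilting by distance follows Davies [8]. Our level-set argument is related to the perceptron cycling theorem [9]. The orders $\log n$ and $n^{1/3}$ also meet in the block overhang problem [10], whose analysis likewise maximizes over time the mass beyond a level. The main new step converts an agent's given storage function, including its internal part, into an exponential one.

Section II recalls the manufacturing model. Section III proves the upper bounds, and Section IV treats the plants of [1]. Section V proves the matching lower bound, and Section VI concludes.

## II. Motivating Example

### A. Outline of the manufacturing system

A production process (PP) in [1] has an input buffer and an output buffer. Their levels $x=(x_I,x_O)^T$ obey

$$x(t+1)=Ax(t)+v(t),\qquad A=\begin{bmatrix}1-h&h\\h&1-h\end{bmatrix},\quad 0<h<1, \tag{1}$$

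where $v$ is the net amount delivered to the two buffers. The storage $V=|x|^2/2$ satisfies $\Delta V\le x^Tv+\gamma|v|^2$ with $\gamma=1/(2(1-h))$. Throughout, $\Delta$ denotes the increment over one step.

A route $e$ carries $u_e(t)\in\{0,\pm1\}$ units from an output buffer to an input buffer. A nonzero value is called a *trip*. The signal $w_e(t)$ of the route is the level of the first buffer minus that of the second.

### B. Stochastic transportation actuator

The controller issues a command $f_e(w_e)\in[-1,1]$. The actuator outputs its sign with probability $|f_e(w_e)|$ and zero otherwise. Actuators are independent given the past $\mathcal F_t$. The design condition of [1] is

$$\mathbb E[u_ew_e\mid\mathcal F_t]\ge\delta_e\,\mathbb E[u_e^2\mid\mathcal F_t]. \tag{2}$$

For this actuator, (2) reads $f_e(w)w\ge\delta_e|f_e(w)|$. Hence, with probability one,

$$u_e(t)w_e(t)\ge\delta_eu_e(t)^2\quad\text{for all }e,t. \tag{3}$$

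We call $\tanh(Lw)$ and $(2/\pi)\arctan(Lw)$, with $L>0$ and set to zero for $|w|<\delta_e$, the *standard controllers*. They are (33-a) and (33-b) of [1]. Under them, every finite ternary sequence satisfying (3) has positive probability. A capacity therefore has zero overflow probability exactly when it accommodates all such sequences.

### C. Discussion

On the delay-free ring of [1], each buffer meets one route and $\delta_e\ge1/(1-h)$. By (3), $u_e=k_ew_e$ with $0\le k_e\le1-h$. Each new level is then a convex combination of old levels, so there is no overshoot.

This argument fails when several routes share a buffer, and it does not apply to the delay compensator. For those cases we need an argument based on dissipativity itself.

## III. From Dissipativity to Peak Bounds

### A. Definitions and preliminary result

There are $N$ agents. Agent $i$ has a level $m_i$ and several ports $a\in i$. Each port has an input $v_a$ and an output $y_a$ determined by the agent's state.

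Each port is either sending or receiving. A route $e$ joins a sending port $a(e)$ to a receiving port $b(e)$ of another agent. The incidence matrix $B$ has entries $-1$ at $(a(e),e)$ and $+1$ at $(b(e),e)$, and

$$v=Bu,\qquad u_e\in\{0,\pm1\},\qquad w_e=y_{a(e)}-y_{b(e)}.$$

**Definition 1**: Let $K\ge1$ and $0\le\varepsilon\le1$. A network with its initial state belongs to $\mathcal N(K,\varepsilon)$ if the following hold.

(i) Stock is conserved: $\Delta m_i=c_i\sigma_i$, where $\sigma_i=\sum_{a\in i}v_a$.

(ii) Agent $i$ has a storage $V_i=m_i^2/(2c_i)+R_i$ with $\Delta V_i\le\sum_{a\in i}(y_av_a+\gamma_iv_a^2)$.

(iii) At most $K$ routes meet each agent, and $c_i,\gamma_i,\delta_e\in[1/K,K]$. For every ternary sequence $u$, we have $|y_a-m_i|\le K$ for $a\in i$, and $0\le R_i\le K$.

(iv) With $\Gamma=\mathrm{diag}\{\gamma_a\}$, where $\gamma_a=\gamma_i$ for $a\in i$,

$$\mathrm{diag}\{\delta_e\}\succeq(1+\varepsilon)B^T\Gamma B. \tag{4}$$

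For $\varepsilon=0$, (4) is the condition of [1, Proposition 5]. The agents may be nonlinear. By (i), the inequality in (ii) is equivalent to

$$\frac{c_i}{2}\sigma_i^2+\Delta R_i\le\sum_{a\in i}\big[(y_a-m_i)v_a+\gamma_iv_a^2\big]. \tag{5}$$

**Definition 2**: A trajectory is *admissible* if it satisfies (3).

**Proposition 3**: Consider a linear agent

$$\Delta m=c\mathbf 1^Tv,\qquad \xi(t+1)=F\xi(t)+Gv(t),\qquad y=m\mathbf 1+J\xi,$$

with $c>0$ and $F$ Schur stable. Suppose a nonnegative quadratic form $V(m,\xi)$ satisfies $\Delta V\le y^Tv+\gamma|v|^2$ for all states and inputs. Then $V=m^2/(2c)+R(\xi)$ with $R\ge0$. Moreover, $R$ and $y-m\mathbf 1$ are bounded in terms of the agent, the input bound and $|\xi(0)|$.

**Proof**: Write $V-m^2/(2c)=\theta m^2+m\,q^T\xi+R(\xi)$. The increment of this function is at most $(J\xi)^Tv+\gamma|v|^2-\frac c2(\mathbf 1^Tv)^2$, which does not depend on $m$. The increment is affine in $m$, so its slope vanishes:

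$$2\theta c\mathbf 1^Tv+q^T\big((F-I)\xi+Gv\big)=0.$$

Taking $v=0$ gives $q=0$, and then $\theta=0$. Finally, $R(\xi)=V(0,\xi)\ge0$, and $\xi$ is bounded because $F$ is stable. ∎

The PP (1) has this form with $m=(x_I+x_O)/2$, $\xi=(x_I-x_O)/2$ and $c=1/2$.

### B. Weighted storage for multi-agent systems

Fix a network in $\mathcal N(K,\varepsilon)$ and put

$$\alpha=\frac{\varepsilon}{32K^6},\qquad\eta=\frac{\varepsilon}{8K}.$$

We write $C_K$ for constants that depend only on $K$.

**Proposition 4**: Suppose $\Phi''>0$ and $\log\Phi''$ is $\alpha$-Lipschitz. Define

$$W=\sum_iW_i,\qquad W_i=\frac{\Phi(m_i)}{c_i}+\Phi''(m_i)R_i,$$

and $\omega_e=\max\{\Phi''(y_{a(e)}),\Phi''(y_{b(e)})\}$. For every ternary $u$,

$$\Delta W\le\sum_e\Big[-u_e\int_{y_{b(e)}}^{y_{a(e)}}\Phi''(s)\,ds+\Big(1-\frac\varepsilon4\Big)\delta_e\omega_eu_e^2\Big]. \tag{6}$$

In particular, $\Delta W\le0$ if $u_ew_e\ge(1-\varepsilon/8)\delta_eu_e^2$ for all $e$.

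**Proof**: We first show that

$$\Delta W_i\le\sum_{a\in i}\Big[\Phi'(y_a)v_a+\Big(1+\frac\varepsilon2\Big)\gamma_i\Phi''(y_a)v_a^2\Big]. \tag{7}$$

Drop the index $i$, let $v$ be this agent's input vector, and put $\omega=\Phi''(m)$. If $v=0$, then $m$ is unchanged and (5) gives $\Delta W_i=\omega\Delta R\le0$.

Otherwise $|v|^2\ge1$, because the inputs are integers. The next level and all the outputs lie within $K^2$ of $m$. On this interval, $\Phi''/\omega$ lies between $1/(1+\beta)$ and $1+\beta$, where

$$\beta=e^{\alpha K^2}-1\le\varepsilon/(16K^4).$$

Taylor's formula and (iii) give

$$\Delta W_i\le\Phi'(m)\sigma+\omega\Big(\frac c2\sigma^2+\Delta R\Big)+\beta\omega(K^3+K),$$

$$|\Phi'(y_a)-\Phi'(m)-\omega(y_a-m)|\le\beta\omega K.$$

Using (5) and $\sum_a|v_a|\le K$, we obtain

$$\Delta W_i\le\sum_a\Phi'(y_a)v_a+\omega\gamma|v|^2+3K^3\beta\omega.$$

Now $1\le K\gamma|v|^2$ and $\omega\le(1+\beta)\Phi''(y_a)$. Since $(1+3K^4\beta)(1+\beta)\le1+\varepsilon/2$, this proves (7).

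Next we distribute (4) among the routes. The matrix

$$Q=\mathrm{diag}\{\delta_e\}/(1+\varepsilon)-B^T\Gamma B$$

is positive semidefinite. Its off-diagonal entries are nonpositive, because each row of $B$ has one sign. The Perron–Frobenius theorem, applied to each irreducible block, gives a positive vector $\pi$ with $Q\pi\ge0$ entrywise.

Let $\bar\pi_a$ be the sum of $\pi_e$ over the routes at port $a$. Then

$$\gamma_{a(e)}\bar\pi_{a(e)}+\gamma_{b(e)}\bar\pi_{b(e)}\le\frac{\delta_e\pi_e}{1+\varepsilon}.$$

The Cauchy–Schwarz inequality gives $v_a^2\le\bar\pi_a\sum_{e\text{ at }a}u_e^2/\pi_e$. Therefore

$$\sum_a\gamma_a\Phi''(y_a)v_a^2\le\frac1{1+\varepsilon}\sum_e\delta_e\omega_eu_e^2.$$

Summing (7) and using $(1+\varepsilon/2)/(1+\varepsilon)\le1-\varepsilon/4$ proves (6).

For the last statement, let $u_e\ne0$. Keep only the part of the integral of length $(1-\varepsilon/8)\delta_e$ adjacent to the endpoint where $\Phi''=\omega_e$. On this part, $\Phi''\ge e^{-\alpha K}\omega_e\ge(1-\varepsilon/8)\omega_e$. Since $(1-\varepsilon/8)^2\ge1-\varepsilon/4$, the summand in (6) is nonpositive. ∎

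### C. Bounds on the peak level

**Proposition 5**: For a network in $\mathcal N(K,\varepsilon)$ with $|m_i(0)|\le K$ for all $i$, every admissible trajectory satisfies

$$\sup_{i,t}|m_i(t)|\le C_K\Lambda_\varepsilon(N).$$

**Proof**: Reversing all signs preserves the hypotheses, and $\Lambda_\varepsilon(N)\ge\log2$. It therefore suffices to bound a value $H=m_j(T)\ge16K^2$.

*Step 1: a high peak requires a large pile.* Define

$$S_t(\ell)=\sum_i\frac{(m_i(t)-\ell)_+}{c_i},\qquad S(\ell)=\max_{t\le T}S_t(\ell),\qquad D=2K^2.$$

Let $K\le\ell<H$, and let $t$ be the first time with $S_t(\ell)=S(\ell)$. Since $S_0(\ell)=0<S(\ell)$, we have $t\ge1$.

Some agent satisfies $|m_i(t)-\ell|\le D$. Suppose not. Levels change by at most $K^2$ per step, so at time $t-1$ each level was on the same side of $\ell$ as at time $t$, at distance greater than $K$. All outputs of the upper agents then exceeded $\ell$, and all outputs of the lower agents were below it. By (3), trips between the two groups went only downward. Hence $S_t(\ell)\le S_{t-1}(\ell)$, a contradiction.

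We have $(s+2D)_++(s-2D)_+-2s_+=(2D-|s|)_+$. Applying this at time $t$, and using $S\ge S_t$ with equality at $\ell$, gives

$$S(\ell-2D)-2S(\ell)+S(\ell+2D)\ge D/K\ge2.$$

Let $\ell_k=H/2+2Dk$, and let $n$ be the largest integer with $\ell_n<H$. Then $n\ge H/(8D)$. As $S$ is nonincreasing, downward induction gives $S(\ell_{k-1})-S(\ell_k)\ge2(n-k+1)$ for $1\le k\le n$. Summing,

$$S(H/2)\ge n^2\ge\big(H/(16K^2)\big)^2. \tag{8}$$

*Step 2: a large pile requires a large weighted storage.* Take $\Phi(s)=(\cosh\alpha s-1)/\alpha^2$, or $\Phi(s)=s^2/2$ if $\alpha=0$. Proposition 4 gives $W(t)\le W(0)\le C_KN$. Since $\Phi$ is convex and nonnegative, $\Phi(s)\ge\Phi'(H/2)(s-H/2)_+$. Together with (8), this yields

$$H^2\Phi'(H/2)\le C_KN.$$

For $\alpha=0$ this is the claim. Otherwise, $x=\alpha H/2$ satisfies $x^2\sinh x\le C_K\alpha^3N$. Also

$$(e^{x/3}-1)^3=e^x(1-e^{-x/3})^3\le e^x(1-e^{-2x})(x/3)^2\le x^2\sinh x.$$

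Thus $H\le(6/\alpha)\log(1+C_K\alpha N^{1/3})\le C_K\Lambda_\varepsilon(N)$. ∎

The next bound allows arbitrary initial levels. Distance between agents is measured in routes.

**Proposition 6**: For a network in $\mathcal N(K,\varepsilon)$ with $\varepsilon>0$, put

$$b_j=\frac1\alpha\log\Big(2K^2\sum_ie^{-\alpha\eta\,\mathrm{dist}(i,j)}\Big).$$

Every admissible trajectory satisfies, for all $j$ and $t$,

$$\min_im_i(0)-b_j\le m_j(t)\le\max_im_i(0)+b_j. \tag{9}$$

In particular, suppose balls of radius $r$ contain at most $g(r)$ agents, for a fixed function with $\log g(r)=o(r)$. Then $b_j$ is bounded independently of $N$.

**Proof**: Restrict to the connected component of $j$. Subtract $\eta\,\mathrm{dist}(i,j)$ from the level and all outputs of each agent $i$. This preserves (i), (iii), (4) and (5). It changes each $w_e$ by at most $\eta\le\varepsilon\delta_e/8$.

Apply Proposition 4 with $\Phi(s)=e^{\alpha s}$. It shows that

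$$\sum_i\big(1/c_i+\alpha^2R_i\big)\,e^{\alpha m_i-\alpha\eta\,\mathrm{dist}(i,j)}$$

is nonincreasing. Each bracket lies in $[1/K,2K]$. Keeping only the term $i=j$ at time $t$ gives the upper bound. Reversing signs gives the lower bound. ∎

### D. Actuators that are passive only in expectation

The general theory of [1] assumes only (2). This permits actuators that sometimes make a trip in the wrong direction, and such trips change the answer.

**Proposition 7**: (a) Consider a network in $\mathcal N(K,\varepsilon)$ with $|m_i(0)|\le K$ and ternary actuators satisfying (2). For $H>0$,

$$\Pr\Big(\sup_{i,t}|m_i(t)|\ge H\Big)\le C_KNH^{-2-\alpha}.$$

(b) For $0\le\varepsilon\le1/2$ and even $N$, there is such a system in $\mathcal N(2,\varepsilon)$ whose peak level is at least $cN^{1/(2+\varepsilon)}$ with probability at least $1/2$. Here $c>0$ is an absolute constant.

**Proof**: (a) Take $\Phi''(s)=(1+|s|)^\alpha$ with $\Phi(0)=\Phi'(0)=0$. For a route with $w_e\neq0$, let $r=\max\{|y_{a(e)}|,|y_{b(e)}|\}$. For $0<|s|\le r$,

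$$\Phi''(s)/\omega_e\ge(|s|/r)^\alpha\ge1-\alpha\log(r/|s|).$$

The mean of $\log(r/|s|)$ over a subinterval of $[-r,r]$ with an endpoint at $\pm r$ is at most 2. The integral in (6) is therefore $\bar\omega_ew_e$, where $\bar\omega_e$ is $\mathcal F_t$-measurable and

$$\bar\omega_e\ge(1-2\alpha)\omega_e\ge(1-\varepsilon/4)\omega_e.$$

If $w_e=0$, take $\bar\omega_e=\omega_e$. By (2), $W$ is a nonnegative supermartingale. Since $W(0)\le C_KN$ and $\Phi(s)\ge|s|^{2+\alpha}/6$, the maximal inequality proves the claim.

(b) Take $N/2$ disjoint pairs of integrators $\Delta m=v$, $y=m$, for which $\gamma=1/2$. Join each pair by one route with $\delta=1+\varepsilon$. Let

$$\Pr(u=\pm1\mid\mathcal F_t)=\tfrac12(1\pm\delta/w)\quad\text{if }|w|\ge2,$$

and let $u=0$ otherwise. Then (2) holds with equality.

A pair started at $(1,-1)$ has levels $(n,-n)$, where $n$ is a birth–death chain. It reaches the integer $H$ before zero with probability

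$$\Big(\sum_{j=0}^{H-1}\prod_{i=1}^j\frac{2i+\delta}{2i-\delta}\Big)^{-1}\ge c'H^{-2-\varepsilon},$$

because the product is $O((1+j)^\delta)$. Independence of the pairs proves the claim. ∎

## IV. Demonstration on Manufacturing Systems

### A. Cyclic manufacturing system with transportation delay

Consider a PP with a known constant delay $d$, together with the compensator (41) of [1]. By [1, Proposition 8], it has a nonnegative quadratic storage with $\Delta V\le y^Tv+\gamma|v|^2$, where $\gamma$ is given by (44) there.

This agent has the form of Proposition 3. Let $m$ be half the sum of the two buffer levels and the stock in transit. Let $\xi$ consist of $(x_I-x_O)/2$ and the last $d$ inputs. The compensator output is a linear function of those inputs plus $C_1x$, where

$$C_1=\mathrm{diag}(0,1)A+\mathrm{diag}(1,0)A^{d+1},\qquad C_1\mathbf 1=\mathbf 1.$$

Hence $y-m\mathbf 1$ and $x-m\mathbf 1$ are linear functions of $\xi$.

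**Procedure 1 (buffer sizing)**

Step 1: Choose the $\delta_e$ by condition (47) of [1] and multiply them by $1+\varepsilon$, with $0<\varepsilon\le1$. Design the controllers for these values.

Step 2: Obtain $K$ from Proposition 3, large enough that each buffer stays within $K$ of its $m_i$. It depends on $h$, the largest delay, the $\delta_e$ and the initial transients, but not on $N$.

Step 3: Allow each buffer the range of the initial $m_i$, extended on both sides by

$$K+\frac1\alpha\log\frac{4K^2}{1-e^{-\alpha\eta}}.$$

A ring has at most two PPs at each distance. By (9), with probability one no buffer ever leaves this range, whatever the length of the ring.

### B. Assembly system without transportation delay

The growth condition in Proposition 6 cannot be dropped, even for the plant (1). We use $h=0.1$, as in the simulations of [1].

Let $T_0$ be a single PP. The tree $T_n$ has a root PP of *rank* $n$, whose input buffer is joined to the output buffers of 64 PPs:

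- 44 *suppliers*, which are the roots of copies of $T_{n-1}$;
- 20 *dumps*, which are single PPs.

Both buffers of each dump start at 0, and all other buffers start at 100. Put $\delta_e=37$ on every route.

**Proposition 8**: The tree $T_n$ has at most $2\cdot44^n$ PPs and satisfies (4) with $\varepsilon=1/50$. An admissible trajectory brings its root to level at least $98+n/2$. If all routes use one fixed standard controller, the peak level of $T_n$ tends to infinity in probability as $n\to\infty$.

**Proof**: The sizes satisfy $N_n=44N_{n-1}+21$ and $N_0=1$, which gives the first claim. The matrix $B^TB$ has diagonal blocks $I+\mathbf 1\mathbf 1^T$ of size 64. Thus (4) follows from $1.02\cdot65/1.8<37$.

Define a *stroke* at a PP of level $m$ as follows.

1. Wait, without trips, until every buffer is within $1/8$ of the level of its PP.
2. In each of two consecutive steps, send one unit to every dump of this PP.
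3. In the next step, take one unit from every supplier.

The trips in item 2 are admissible if $m$ exceeds the levels of the dumps by at least 59. After them, (1) puts the input buffer within $1/8$ of $m-18-20=m-38$. The trips in item 3 are therefore admissible if every supplier has level at least $m-3/4$. A stroke raises $m$ by 2, raises each dump by 1, and lowers each supplier by $1/2$.

Put $\lambda_j=98+j/2$. To *raise* a PP of rank $j\ge1$, repeat the following while its level is below $\lambda_j$: raise all its suppliers, then make a stroke. Raising a PP of rank 0 does nothing. The recursion terminates, since each repetition adds 2 to the level. Apply it to the root.

Let $s_j$ be the largest number of strokes made at a PP of rank $j$, with $s_{n+1}=0$. If $s_j\ge1$, the level just before the last stroke shows that

$$100+2(s_j-1)-s_{j+1}/2<\lambda_j.$$

Thus $s_j\le(j+s_{j+1})/4$, and downward induction gives $s_j\le(j+1)/3$. In particular $s_1=0$.

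We now check admissibility. At a stroke of rank $j\ge2$, the suppliers have just been raised, so their levels are at least $\lambda_{j-1}>m-1/2$. The level of each dump equals the number $k\le(j+1)/3$ of earlier strokes at this PP. During the first raising of the PP, $m=100+2k$. Afterwards $m\ge\lambda_j-1/2$, because it is raised before each withdrawal. In both cases $m-k\ge97$. All strokes are therefore admissible, and the root ends at level at least $\lambda_n$.

For the last claim, fix $k$. The tree $T_n$ contains $44^{n-k}$ disjoint copies of $T_k$. During the finite trajectory constructed for $T_k$, all signals in $T_n$ are bounded independently of $n$. Trip probabilities outside the dead zone then lie in some interval $[q,1-q]$ with $q>0$.

Generate the trips from independent uniform variables, one per route and step. With a positive probability depending only on $k$ and the controller, these variables force a given copy to follow the trajectory and keep its outgoing route idle. These events are independent across copies. Hence level $98+k/2$ is reached with probability tending to one. ∎

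## V. Verification of Sharpness

To match Proposition 5 for small margins, we construct linear agents that carry energy up a slope of stock with a loss of only $O(\varepsilon)$ per trip.

### A. Programmable agents

**Proposition 9**: Let $g_1,\dots,g_p\in\mathbb R^2$ have length $\rho\ge p$. Let $\tau_1,\dots,\tau_p$ be distinct powers of two, and let $M\ge2\max_a\tau_a$. There is an agent

$$\Delta m=\mathbf 1^Tv,\qquad y(t)=m(t)\mathbf 1+\sum_{s=1}^MJ(s)v(t-s)$$

that satisfies (ii) of Definition 1 with $c=1$, $R\ge0$ and $\gamma=(\rho^2+1)/2$, and for which

$$J_{ab}(\tau_a-\tau_b)=g_a\cdot g_b\quad\text{whenever }\tau_a>\tau_b. \tag{10}$$

For $|v_a|\le1$, both $R$ and $y-m\mathbf 1$ are bounded in terms of $\rho$ and $M$.

**Proof**: For a finitely supported real sequence $v$, put $\zeta(t)=\sum_ag_av_a(t+\tau_a)$ and

$$\Pi(v)=\sum_t|\zeta(t)|^2-\rho^{-4}\sum_{a\ne b}\sum_t\big(g_a\cdot\zeta(t-\tau_a)\big)\big(g_b\cdot\zeta(t-\tau_b)\big).$$

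By the Cauchy–Schwarz inequality, the subtracted term is at most $p^2\rho^{-2}\sum_t|\zeta(t)|^2$. Hence $\Pi\ge0$.

Expand $\Pi(v)=\sum_{t,t'}v(t)^TJ(t-t')v(t')$, with $J(-s)=J(s)^T$. The first sum contributes $g_{a'}\cdot g_{b'}$ to entry $(a',b')$ at lag $\tau_{a'}-\tau_{b'}$. The $(a,b)$ term of the second contributes $-\rho^{-4}(g_a\cdot g_{a'})(g_b\cdot g_{b'})$ at lag

$$(\tau_{a'}-\tau_{b'})-(\tau_a-\tau_b).$$

This lag never equals $\tau_{a'}-\tau_{b'}$, which proves (10). Nonzero differences of powers of two are distinct, so the lag is zero only for $(a',b')=(a,b)$. Thus $J(0)=(\rho^2+1)I-\mathbf 1\mathbf 1^T$. Also $J(s)=0$ for $|s|>M$, and all entries have modulus at most $\rho^2+1$. Consequently,

$$\tfrac12\Pi(v)=\sum_t\Big[v^T(y-m\mathbf 1)+\gamma|v|^2-\tfrac12(\mathbf 1^Tv)^2\Big].$$

We use the required supply of Willems [11] as $R$. That is, $R$ is the infimum of $\Pi/2$ over finitely supported past inputs whose last $M$ values are the given ones. It is nonnegative, and setting the earlier values to zero bounds it above. Appending one more input proves (5). ∎

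From now on all agents are of this kind, with a common $\rho$ and $M$. Each port has one route, and both ends of a route have the same time stamp $\tau$. Put

$$\varphi=2\gamma\varepsilon,\qquad\delta_e=\delta=2\gamma+\varphi.$$

Then (4) holds with equality.

A *run* starts at a time $t_0$ after $M$ idle steps and uses port $a$, if at all, only at time $t_0+\tau_a$. For each agent, let $\kappa=\sum_bv_bg_b$, summed over its ports used so far in the run. We call the bookkeeping quantity $r=|\kappa|^2/2$ its *reserve*.

By (10), $y_a=m+g_a\cdot\kappa$ when port $a$ is used. For $v_a=\pm1$ this gives

$$y_av_a+\gamma=\Delta(m^2/2+r).$$

Hence *a trip in a run is admissible exactly when it lowers the sum of $m^2/2+r$ over its two agents by at least $\varphi$.*

Put $r_0=\rho^2/2$. By choosing the direction of $g_a$, we can give an agent any of the following changes of reserve:

- from $0$ to $r_0$;
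- between any two values in $[r_0/4,9r_0/4]$;
- from $(\rho+s)^2/2$ to $s^2/2$, for $s\ge0$.

In each case the old and new values of $|\kappa|$, together with $\rho$, satisfy the triangle inequalities.

### B. Moves with small loss

A *cell* of height $z$ is a pair of agents at levels $z\pm\delta/2$.

**Proposition 10**: Let $\rho\ge25$ and $\varphi\le1$. Consider four cells whose heights differ by at most 20. Let $n_1,\dots,n_4$ be integers with sum zero and $1\le|n_l|\le2$ for $l\ge2$. Suppose that adding the $n_l$ to the heights lowers half the sum of their squares by at least $14\varphi$.

Then a run of at most 20 admissible trips, each on its own route, produces this change. The required vectors $g_a$ depend only on $\rho$, $\varphi$, the $n_l$ and the height differences.

**Proof**: Put $r_1=(\rho+\varphi/\rho)^2/2\le r_0+2\varphi$. The run has three phases.

First, in each cell, send one unit from the upper agent to the lower one. This lowers $\sum m^2/2$ by $\delta-1=\rho^2+\varphi$ and creates two reserves $r_0$. The trip is admissible.

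Second, among the four upper agents, make $|n_l|$ trips between agents 1 and $l$, for $l=2,3,4$, in the direction required by $n_l$. There are at most six such trips. After each, give agent $l$ the reserve $r_1$. Choose the reserve of agent 1 so that the trip loses exactly $\varphi$, except at the last trip, where it is set to $r_1$.

Each trip changes $\sum m^2/2$ by at most 29. The reserve of agent 1 thus stays within $6\cdot29+12<3r_0/4$ of $r_0$, so these choices are available. Over all these trips, $\sum m^2/2$ falls by at least $14\varphi$ and the reserves rise by at most $8\varphi$. The last trip therefore also loses at least $\varphi$. Do the same among the four lower agents.

Third, in each cell, return one unit from the lower agent to the upper one, and reduce both reserves to $(\varphi/\rho)^2/2$. This raises $\sum m^2/2$ by $\rho^2+\varphi$ and lowers the reserves by $\rho^2+2\varphi$ in total. The trip is admissible. ∎

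### C. The extremal network

**Proposition 11**: There are absolute constants $K_0$ and $c>0$ with the following property. For every $N\ge1$ and $0\le\varepsilon\le1/50$, some network of at most $N$ linear agents in $\mathcal N(K_0,\varepsilon)$, with $|m_i(0)|\le K_0$, has an admissible trajectory reaching level at least $c\Lambda_\varepsilon(N)$.

**Proof**: Fix $\rho=4000$ and $\varepsilon_0=1/(16\gamma)$. For $\varepsilon_0\le\varepsilon\le1/50$, we have $\Lambda_\varepsilon(N)=O(\log(1+N))$, so Proposition 8 suffices. Assume $\varepsilon\le\varepsilon_0$, so that $\varphi\le1/8$.

*Stations.* A *station* consists of two cells at heights $z\pm(\nu+k)$. Here $z$ is an integer, $\nu\in[2,3]$ is a fixed offset, and $k\in\{0,1,2\}$. The station is *charged* if $k=2$. Half the sum of its squared cell heights, which we call its energy, is $z^2+(\nu+k)^2$.

Fix integers $H,D\ge1$. Take a path of stations at depths $0,\dots,4H$, and make the last one the top of a complete binary tree of height $D$. Put $P=\lfloor1/(4\varphi)\rfloor\ge2$, and give the stations at depth $j$ the offset

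$$\nu=2+4\varphi\,(j\bmod P).$$

The link from depth $j$ to depth $j-1$ is *costly* if $P$ divides $j$. For $\varepsilon=0$, take all offsets equal to 2, no costly links, and $1/P=0$. Initially $z=0$ everywhere, the leaves are charged, and $k=0$ elsewhere.

*Moves.* Consider a charged station whose $z$ differs from that of its parent by at most 3. Resetting its $k$ to zero releases energy $4+4\nu\ge12$. We combine the reset with one of three changes.

- *Pass*, on a link that is not costly: the parent's $k$ goes from 0 to 2. The energy falls by exactly $16\varphi$.
- *Half pass*: the parent's $k\in\{0,1\}$ increases by one. This uses at most 9 units of energy.
- *Lift*: the station's $z$ decreases by one and the parent's increases by one. This uses at most 8 units.

Each move lowers the energy by at least $14\varphi$. The changes of the four cell heights are respectively $(-2,2,2,-2)$, $(-2,2,1,-1)$ and $(-3,1,1,1)$. Proposition 10 therefore applies.

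Install separate routes for every link, type of move, difference of $z$, and applicable value of the parent's $k$. This gives at most 63 instances per link and at most $3\cdot63\cdot20\le\rho$ ports per agent. Color the instances with 315 colors so that instances sharing a station have different colors. Give the $n$th trip of an instance of color $\chi$ the time stamp $2^{20\chi+n}$.

Proposition 9 now provides the agents. Their degrees, memories and parameters have absolute bounds, so the network lies in $\mathcal N(K_0,\varepsilon)$. We perform the moves one at a time, separated by $M$ idle steps.

*Building the peak.* Let $Z_0,\dots,Z_{4H}$ be the sequence that goes from $0$ up to $H$, down to $-H$ and back to $0$ in unit steps. Put $Y_j=\sum_{i<j}Z_i\in[0,H^2]$. Increase a parameter $\theta$ from 0 to 1, and make a lift from depth $j$ whenever $\theta Y_j$ reaches a positive integer. Break ties arbitrarily.

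If $q_j$ counts the lifts from depth $j$ so far, then $z_j=q_{j+1}-q_j$ and $q_j-\theta Y_j\in[-1,0]$. Adjacent values of $z$ therefore differ by at most 3. Since $Y_{4H}=Y_{4H+1}=0$, the binary tree stays at $z=0$. After at most $4H^3$ lifts, $z_H=H$, so some agent has level at least $H$.

*Supplying the charges.* Each lift needs a charge. Charging a parent takes one pass on an ordinary link and two half passes on a costly one. By induction from the leaves, the top of the binary tree can be charged at least $2^{D-\lceil D/P\rceil}$ times. Charging a station of the path uses at most $2^{\lceil4H/P\rceil}$ of these charges. It thus suffices that

$$D(1-1/P)\ge4+3\log_2H+4H/P.$$

The least such $D$ is at most $19H$, and hence at most $5+3\log_2H+23H/P$. Since $1/P\le8\varphi=16\gamma\varepsilon$, the number of agents is at most

$$4(4H+2^{D+1})\le C_1H^3e^{C_1\varepsilon H}$$

for an absolute constant $C_1$.

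Put $C_2=C_1^{1/3}+C_1/3$ and $H=\lfloor\Lambda_\varepsilon(N)/C_2\rfloor$. The inequality $C_1^{1/3}xe^{C_1x/3}\le e^{C_2x}-1$, at $x=\varepsilon H$, shows that there are at most $N$ agents. For $\varepsilon=0$ this is immediate. If $H\ge1$, then $H\ge\Lambda_\varepsilon(N)/(2C_2)$. If $H=0$, a single integrator at level 1 suffices. ∎

## VI. Conclusions

For the actuators of [1], bounded initial levels, fixed $K\ge K_0$ and $0\le\varepsilon\le1/50$, the worst peak level over $\mathcal N(K,\varepsilon)$ has order $\varepsilon^{-1}\log(1+\varepsilon N^{1/3})$. A fixed margin in the dead zones thus reduces the required capacity from a power of $N$ to a logarithm. On rings and grids it removes the dependence on $N$. The logarithmic bound relies on actuators that never move stock against their signal; passivity in expectation does not imply it.

The constants in the proofs are large and have not been optimized. The order $N^{1/3}$ is attained by purpose-built linear agents, while the lower bound proved for the plant (1) is logarithmic. The extremal trajectories have positive but small probability under the standard controllers. Proposition 8 shows that the typical peak on the trees $T_n$ also diverges, and its rate of growth remains open.
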